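\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem*{known}{Structural Results}
\newtheorem*{assertion}{Assertion}
\newtheorem*{firstresult}{First Structural Result}
\newtheorem*{secondresult}{Second Structural Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\core}{core}

\title{Reduced Information States in Delayed Sharing Information Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

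\begin{document}
\maketitle

\begin{abstract}
Finite-horizon decentralized control with $n$-step delayed sharing and finite
alphabets is considered, and the two structural results of Nayyar, Mahajan and
Teneketzis are improved. First, the common and private data are compressed jointly
to a statistic that is a function of either earlier statistic and has its own
dynamic program. This statistic is minimal among those that remain sufficient for
every choice of future dynamics, alphabets and costs. Second, the control laws of
any one controller are removed from the information state, at the price of longer
partial functions for the others and a window of shared data. The
strategy-dependent part of the state then lies in a finite set that does not
depend on that controller's alphabets. For $n\ge2$, this cannot be achieved for
two controllers at once. Finally, the sets of recent states, observations and
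actions whose conditional law is a sufficient statistic in every model are
characterized. It follows that Kurtaran's separation result, in the form left open
by Nayyar, Mahajan and Teneketzis, is false for every $n\ge2$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A controller with perfect recall accumulates data without bound. A structural
result replaces these data by a statistic with values in a fixed space, without
loss of performance. In centralized stochastic control the statistic is the
conditional law of the state~\cite{KV}. It has two further merits. It is
\emph{minimal}, since any two different beliefs call for different actions under
some cost. It is also \emph{separated}, since it can be computed without knowing
the control laws. We ask how much of these two properties can be recovered when
several controllers share their data with a delay of $n$ steps.

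Witsenhausen~\cite{W} introduced this information structure and asserted that the
shared data can be replaced by the conditional law of the $n$-step old state.
Varaiya and Walrand~\cite{VW} confirmed this for $n=1$ and refuted it for longer
delays. Kurtaran~\cite{K} proposed to include the unshared actions in the
conditional law. Nayyar, Mahajan and Teneketzis~\cite{NMT} found his argument
incomplete and left the truth of his statement open. They proved two other
structural results by means of a fictitious coordinator, and later extended the
method to partial history sharing~\cite{NMT13}.

Several refinements have followed. Oliehoek~\cite{O} showed that for
deterministic strategies a law on states and recent observations is enough.
Lossless clustering~\cite{OWS} and sufficient private information~\cite{TOT}
compress private data. Under delayed sharing, however, private data are later
revealed, and the conditions of~\cite{TOT} require the compressed data to predict
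what will be revealed. Charalambous, Guvercin and Djouadi~\cite{CGD} obtain dynamic
programs over actions for person-by-person optimality, where the laws of the other
controllers are held fixed. Our concern is global optimality.

We prove two structural results. The first identifies a minimal statistic. The
second separates the information state from all control laws of one controller. We
also settle the question about Kurtaran's statement that was raised in~\cite{NMT}.

The first result builds on Blackwell's comparison of experiments~\cite{B} and on
its version for teams, which uses local garblings with common
randomness~\cite{LRS,HY}. The closest earlier work is that of Wu and Lall, who
defined sufficient statistics for team decision problems and showed how to update
them, and of Lemon and Lall, who characterized the statistics that are sufficient
for all costs (see~\cite{Wu,Lemon}). We add the treatment of data that will be
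revealed later, the existence and uniqueness of a minimal statistic, and a dynamic
program on its values. The notion of a core is modelled on the core of a
graph~\cite{HN}. The second result combines the partial functions of~\cite{NMT}
with a shift of one controller's clock. The shift is similar to the exchange of
observation and action delays in centralized control~\cite{KE}.

\subsection{Notation}

Subscripts refer to time and superscripts to controllers. We write $Y_{a:b}$ for
$(Y_a,\dots,Y_b)$, $Y_t$ for $(Y^1_t,\dots,Y^K_t)$, and $Y^-_t$ for
$(Y^2_t,\dots,Y^K_t)$. The same conventions apply to actions and alphabets.
Addition modulo~$2$ is denoted by $\oplus$. If $\mu$ is a measure on
$\cX\times\Omega$ and $\phi:\Omega\to\Omega'$, then $\phi_*\mu$ is the image of
$\mu$ under $(x,\omega)\mapsto(x,\phi(\omega))$. Identities between random
variables hold almost surely.

\subsection{Model}

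We use the model of~\cite{NMT}, with $K\ge2$ controllers and delay $n\ge1$. For
$t=1,\dots,T$,
\[
  Y^k_t=h^k_t(X_{t-1},W^k_t),\qquad X_t=f_t(X_{t-1},U_t,V_t),
\]
where $X_0$ and all the $V_t$ and $W^k_t$ are independent. States, observations
and actions lie in finite sets $\cX$, $\cY^k$ and $\cU^k$. Let $P_t(x'|x,u)$ and
$Q^k_t(y^k|x)$ be the induced kernels, and let $Q_t=\prod_kQ^k_t$. Controller $k$
selects $U^k_t=g^k_t(\Lambda^k_t,\Delta_t)$, where
\[
  \Delta_t=(Y_{1:t-n},U_{1:t-n}),\qquad
  \Lambda^k_t=(Y^k_{t-n+1:t},U^k_{t-n+1:t-1})
\]
are the common and the private data. The newest common data are
$Z_t=(Y_{t-n},U_{t-n})$. At times $s\le0$, observations and actions take fixed
dummy values and $X_s=X_0$. The kernels at those times are defined accordingly.

\begin{problem}\label{prob:main}
Find a design $g=(g^k_t)$ that minimizes $\EE\sum_{t=1}^Tc_t(X_t,U_t)$.
\end{problem}

Under a given design, induction on $t$ shows that $(\Lambda^k_t,\Delta_t)$ and
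\[
  I^k_t=(Y^k_{1:t},Y_{1:t-n})
\]
determine each other, as do $\Delta_t$ and $Y_{1:t-n}$. We may therefore also
write designs as $U^k_t=g^k_t(I^k_t)$.

\subsection{The structural results}

Let $\Theta_t=\PP(X_{t-n}\mid\Delta_t)$ and
$\Pi_t=\PP(X_{t-1},\Lambda^{1:K}_t\mid\Delta_t)$. As functions of $\Delta_t$, the
first does not depend on the design, while the second depends on $g_{1:t-1}$.
Witsenhausen's assertion was that laws of the form $g^k_t(\Lambda^k_t,\Theta_t)$
are optimal. Kurtaran's alternative reads as follows.

\begin{assertion}[Kurtaran~\cite{K}, as formulated in~\cite{NMT}]
Problem~\ref{prob:main} has an optimal design of the form
\begin{equation}\label{eq:kurtaran}
  U^k_t=g^k_t\big(Y^k_{t-n+1:t},\,\PP(X_{t-n},U_{t-n+1:t-1}\mid\Delta_t)\big).
\end{equation}
\end{assertion}

\begin{known}[Nayyar, Mahajan and Teneketzis~\cite{NMT}]
Problem~\ref{prob:main} has optimal designs of each of the forms
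\begin{equation}\label{eq:nmt}
  U^k_t=g^k_t(\Lambda^k_t,\Pi_t),\qquad
  U^k_t=g^k_t(\Lambda^k_t,\Theta_t,r^{1:K}_t).
\end{equation}
Here $r^k_t$ consists of the laws $g^k_{t-n+1:t-1}$, with the arguments that
belong to $\Delta_t$ fixed at their realized values. Moreover, $\Pi_t$ is a
function of $(\Theta_t,r^{1:K}_t)$.
\end{known}

Our first result starts from the following marginal of $\Pi_t$, which is the
statistic of~\cite{O}:
\[
  \Xi_t=\PP(X_{t-1},Y_{t-n+1:t}\mid\Delta_t).
\]
From it we construct a common statistic $C_t$, the \emph{core}, and private
\emph{labels} $L^k_t$. They take values in time-invariant sets, and $(C_t,L^k_t)$
is a fixed function of $(\Xi_t,Y^k_{t-n+1:t})$.

\begin{firstresult}[this paper]
Problem~\ref{prob:main} has an optimal design of the form
\begin{equation}\label{eq:first}
  U^k_t=g^k_t(L^k_t,C_t).
\end{equation}
Conversely, fix the laws used before time $t$, and suppose that statistics
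$\Gamma^k$ of the controllers' data suffice for the optimal choice of $U_t$
whatever the future horizon, dynamics, alphabets and costs. Then each $\Gamma^k$
determines $C_t$ and takes at least as many values as $(C_t,L^k_t)$.
\end{firstresult}

The form~\eqref{eq:first} implies both forms in~\eqref{eq:nmt}. The converse says
that any further compression must use knowledge of the future problem. Our second
result uses such knowledge, by letting one controller plan ahead for the others.

\begin{secondresult}[this paper]
Problem~\ref{prob:main} has an optimal design in which, for $t>n$,
\begin{equation}\label{eq:second}
  U^k_t=g^k_t(\Lambda^k_t,\Theta_{t-n},Z_{t-n+1:t},M_{t-n}).
\end{equation}
Here $M_{t-n}$ consists of partial functions of the previous $2n-1$ laws of
controllers $2,\dots,K$ only. It lies in a finite set determined by $n$, $\cY^-$
and $\cU^-$. The result also holds if $\cY^1$ is an arbitrary standard Borel
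space.
\end{secondresult}

For $t\le n$ there are no common data to compress. In~\eqref{eq:nmt} the
information state involves the recent laws of every controller, whereas
in~\eqref{eq:second} it involves no law of controller~1. The dynamic program
accordingly minimizes over the actions of controller~1, not over its partial
functions. Since the other partial functions are longer, this is a saving in size
when controller~1 has much larger alphabets than the rest.

Sections~\ref{sec:first} and~\ref{sec:second} prove the two results.
Section~\ref{sec:special} treats jointly observed states,
Section~\ref{sec:kurtaran} refutes~\eqref{eq:kurtaran}, and
Section~\ref{sec:conclusion} concludes.

\section{Proof of the first structural result}\label{sec:first}

\subsection{Sufficiency}

The argument has four stages.
\begin{enumerate}
\item We describe the situation at time $t$ by an experiment, which records what
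each controller knows and what it is going to be told.
\item We show that every experiment is equivalent to a unique smallest one.
\item We use this smallest experiment to define $C_t$ and $L^k_t$.
\item We show that passing to it commutes with the dynamics.
\end{enumerate}

\subsection*{Stage 1}

\begin{definition}
An \emph{experiment} $p$ consists of a nonempty finite set $\Omega_p$ of points,
a finite measure $\mu_p$ on $\cX\times\Omega_p$ that gives positive mass to every
point, and equivalence relations $\sim^k_i$ on $\Omega_p$ for $1\le k\le K$ and
$0\le i\le n$. We require that $\sim^k_{i+1}$ refine $\sim^k_i$ and that
$\sim^k_n$ be equality. A \emph{prescription} on $p$ is a tuple $\gamma$ of maps
$\gamma^k:\Omega_p\to\cU^k$, with $\gamma^k$ constant on the classes of $\sim^k_0$.
\end{definition}

The relation $\sim^k_i$ joins the points that controller $k$ cannot tell apart
after $i$ more steps of sharing. For a prescription $\gamma$, put
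\[
  \ell_t(p,\gamma)=\sum_{x,\omega,x'}\mu_p(x,\omega)\,
  P_t(x'|x,\gamma(\omega))\,c_t(x',\gamma(\omega)).
\]
Let $F_t(p,\gamma)$ be the experiment with measure
\[
  \mu(x',(\omega,y))=\sum_x\mu_p(x,\omega)\,P_t(x'|x,\gamma(\omega))\,Q_{t+1}(y|x'),
\]
whose points are the pairs $(\omega,y)$ of positive mass. For $i<n$, set
$(\omega,y)\sim^k_i(\bar\omega,\bar y)$ if $\omega\sim^k_{i+1}\bar\omega$ and
$y^k=\bar y^k$. Define
\begin{equation}\label{eq:J}
  J_t(p)=\min_\gamma\big\{\ell_t(p,\gamma)+J_{t+1}(F_t(p,\gamma))\big\},
\end{equation}
where the last term is absent for $t=T$.

Given $g_{1:t-1}$, the \emph{history experiment} $H_t$ is the law of
$(X_{t-1},Y_{1:t})$. Its points are the histories of positive probability, and
$\sim^k_i$ means agreement in $Y^k_{1:t}$ and $Y_{1:t-n+i}$. Prescriptions on
$H_t$ are exactly the control laws $g_t$, up to null histories. Moreover,
$\EE\, c_t(X_t,U_t)=\ell_t(H_t,g_t)$ and $H_{t+1}=F_t(H_t,g_t)$. Hence $J_t(H_t)$
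is the least expected cost from time $t$ on, given $g_{1:t-1}$.

\subsection*{Stage 2}

\begin{definition}
A \emph{morphism} $\phi:p\to q$ is a map $\Omega_p\to\Omega_q$ such that
$\omega\sim^k_i\bar\omega$ implies $\phi(\omega)\sim^k_i\phi(\bar\omega)$ for all
$k,i$. It is an \emph{isomorphism} if it has an inverse that is a morphism and
$\phi_*\mu_p=\mu_q$. We write $p\succeq q$ if $\mu_q$ is a convex combination of
measures $\phi_*\mu_p$ with $\phi:p\to q$ morphisms. Experiments are
\emph{equivalent}, $p\simeq q$, if $p\succeq q$ and $q\succeq p$.
\end{definition}

Morphisms compose, so $\simeq$ is an equivalence relation. Terms of zero weight
are always omitted from convex combinations.

The \emph{components} of $p$ are the classes of the equivalence relation generated
by $\sim^1_0,\dots,\sim^K_0$. They are the smallest events that are common
knowledge~\cite{A}. For a component $D$, let $\mu_p(D)$ be its mass, and let $p_D$
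be the restriction of $p$ to $D$, normalized to mass one. Every experiment is the
disjoint union of its components, and a morphism maps each component into a
component. An experiment with one component is \emph{connected}.

\begin{proposition}\label{prop:value}
\leavevmode
\begin{enumerate}
\item $J_t$ is positively homogeneous in the measure and additive over disjoint
unions.
\item Let $\mu_q=\sum_aw_a(\phi_a)_*\mu_{p_a}$, with $w_a>0$ and morphisms
$\phi_a:p_a\to q$. For every prescription $\gamma$ on $q$, the maps
$\phi_a\times\mathrm{id}$ are morphisms $F_t(p_a,\gamma\phi_a)\to F_t(q,\gamma)$,
and
\begin{equation}\label{eq:linear}
  \ell_t(q,\gamma)=\sum_aw_a\,\ell_t(p_a,\gamma\phi_a),\qquad
  \mu_{F_t(q,\gamma)}=\sum_aw_a(\phi_a\times\mathrm{id})_*\mu_{F_t(p_a,\gamma\phi_a)}.
\end{equation}
\item If $p\simeq q$, then $J_t(p)=J_t(q)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:value}.
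\end{proof}

\begin{definition}
A \emph{core} of $p$ is an experiment $q\simeq p$ with the fewest possible points.
A \emph{reduction} is a morphism $\phi$ from $p$ to a core $q$ of $p$ such that
$\phi_*\mu_p=\mu_q$.
\end{definition}

\begin{proposition}\label{prop:core}
Let $q$ be a core of $p$.
\begin{enumerate}
\item In every convex combination $\mu_q=\sum_av_a(\phi_a)_*\mu_p$ with morphisms
$\phi_a$, each $\phi_a$ is a reduction. In particular, reductions exist.
\item For every reduction $\phi:p\to q$ there is a convex combination
$\mu_p=\sum_bw_b(\sigma_b)_*\mu_q$ with morphisms $\sigma_b:q\to p$ that satisfy
$\phi\sigma_b=\mathrm{id}$.
\item Any two cores of $p$ are isomorphic.
\item A reduction $p\to q$ maps each component $D$ of $p$ onto a component $D'$ of
$q$, and restricts to a reduction $p_D\to q_{D'}$. Distinct normalized components
of $q$ are not isomorphic.
\end{enumerate}
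\end{proposition}
\begin{proof}
See Appendix~\ref{app:core}.
\end{proof}

Fix one representative of each isomorphism class of cores, and write $\core(p)$
for the representative equivalent to $p$. By part~4, the normalized components of
$\core(p)$ are, up to isomorphism, the distinct experiments $\core(p_D)$. Each
carries the total mass of the components $D$ that give rise to it.

\subsection*{Stage 3}

A \emph{window experiment} has mass one and points in $\prod_k(\cY^k)^n$. Its
relation $\sim^k_i$ means agreement in all $n$ entries of controller $k$ and in
the first $i$ entries of every controller. The belief $\Xi_t$, restricted to its
support, is a window experiment. For each connected window experiment $\xi$, fix a
reduction $\phi_\xi:\xi\to\core(\xi)$. Let $\cC$ be the set of these cores. These
choices depend only on $n$, $\cX$ and $\cY^{1:K}$.

\begin{definition}[Information states]\label{def:state}
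Let $\xi_t$ be the normalized component of $\Xi_t$ that contains $Y_{t-n+1:t}$.
Put $C_t=\core(\xi_t)$, and let $L^k_t$ be the $\sim^k_0$-class of
$\phi_{\xi_t}(Y_{t-n+1:t})$ in $C_t$.
\end{definition}

Two points of $\Xi_t$ with the same entries for controller $k$ lie in the same
component, and their images are related by $\sim^k_0$. Hence $(C_t,L^k_t)$ is a
function of $(\Xi_t,Y^k_{t-n+1:t})$. Also, $Y_{1:t-n}$ is constant on each
component of $H_t$. Deleting this prefix identifies the realized normalized
component of $H_t$ with $\xi_t$.

\subsection*{Stage 4}

\begin{proposition}\label{prop:commute}
If $\phi:p\to q$ is a reduction and $\gamma$ is a prescription on $q$, then
$\ell_t(p,\gamma\phi)=\ell_t(q,\gamma)$ and $F_t(p,\gamma\phi)\simeq F_t(q,\gamma)$.
\end{proposition}
\begin{proof}
Apply~\eqref{eq:linear} to $\mu_q=\phi_*\mu_p$. This gives the equality of costs
and $F_t(p,\gamma\phi)\succeq F_t(q,\gamma)$. Now apply it to the combination in
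Proposition~\ref{prop:core}(2) and the prescription $\gamma\phi$. Since
$\gamma\phi\sigma_b=\gamma$, we get $F_t(q,\gamma)\succeq F_t(p,\gamma\phi)$.
\end{proof}

\begin{theorem}[First structural result]\label{thm:first}
For $q\in\cC$, let $\gamma_{t,q}$ attain the minimum in~\eqref{eq:J} at $q$. For
every $t_0$ and all laws $g_{1:t_0-1}$, the expected cost from time $t_0$ on is
minimized by
\[
  U^k_t=\gamma^k_{t,C_t}(L^k_t),\qquad t\ge t_0.
\]
\end{theorem}
\begin{proof}
On the component $\xi_t$ of $H_t$, the stated law $g_t$ is the prescription
$\gamma_{t,C_t}\phi_{\xi_t}$. By Propositions~\ref{prop:value}
and~\ref{prop:commute},
\begin{align*}
  \ell_t(H_t,g_t)+J_{t+1}(H_{t+1})
  &=\EE\big[\ell_t(C_t,\gamma_{t,C_t})+J_{t+1}(F_t(C_t,\gamma_{t,C_t}))\big]\\
  &=\EE\,J_t(C_t)=\EE\,J_t(\xi_t)=J_t(H_t).
\end{align*}
Summing over $t\ge t_0$ shows that the cost incurred is $J_{t_0}(H_{t_0})$.
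\end{proof}

\subsection{Sequential decomposition}

\begin{theorem}\label{thm:dp}
The prescriptions $\gamma_{t,q}$ are the minimizers in the following dynamic
program, whose states all belong to $\cC$:
\[
  J_t(q)=\min_\gamma\Big\{\ell_t(q,\gamma)+
  \sum_D\mu_p(D)\,J_{t+1}(\core(p_D))\Big\},\qquad p=F_t(q,\gamma).
\]
The sum runs over the components of $p$ and is absent for $t=T$.
\end{theorem}
\begin{proof}
The equation follows from~\eqref{eq:J} and Proposition~\ref{prop:value}. It
remains to show that $\core(p_D)\in\cC$. Let $q=\core(\xi)$ with $\xi$ a connected
window experiment. By Propositions~\ref{prop:commute} and~\ref{prop:core}(4), the
normalized components of $p$ and of $F_t(\xi,\gamma\phi_\xi)$ have the same set of
cores. On a component of the latter, the oldest observations are constant.
Deleting them and normalizing leaves a connected window experiment.
\end{proof}

\subsection{Minimality}

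Fix $t$, the law of $X_0$, and the kernels $P_{1:t-1}$ and $Q_{1:t}$. A
\emph{continuation} completes these to a model with the same $K$ and $n$. It
specifies a horizon, the dynamics and costs from time $t$ on, and the observation
equations after time $t$. The new variables may have any finite, time-dependent
alphabets. Propositions~\ref{prop:value}--\ref{prop:commute} do not use the
time-invariance of alphabets, so they apply in every continuation.

Given also $g_{1:t-1}$, call functions $\Gamma^k$ of $(\Lambda^k_t,\Delta_t)$
\emph{sufficient} if every continuation has optimal laws $g_{t:T}$ under which
each $U^k_t$ is a function of $\Gamma^k$. Laws after time $t$ are unrestricted.
The proof of Theorem~\ref{thm:first} shows that the pairs $(C_t,L^k_t)$ are
sufficient. So, therefore, are the statistics in~\eqref{eq:nmt}.

\begin{theorem}\label{thm:min}
\leavevmode
\begin{enumerate}
\item Two experiments have the same value $J_t$ in every continuation if and only
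if they have the same core.
\item Fix $g_{1:t-1}$. There is a continuation in which every optimal choice of
$g_{t:T}$ has $U^k_t=(C_t,\tilde L^k_t)$ for all $k$. Here $\tilde L^k_t$ is
obtained as in Definition~\ref{def:state} from some reduction on each component of
$H_t$, and $(X_{t-1},C_t,\tilde L^{1:K}_t)$ has the law of
$(X_{t-1},C_t,L^{1:K}_t)$.
\end{enumerate}
Consequently, if $\Gamma^{1:K}$ are sufficient, each $\Gamma^k$ determines $C_t$
and has at least as many values, and at least as much entropy, as $(C_t,L^k_t)$.
\end{theorem}
\begin{proof}
Let $p,q$ be experiments and let $R$ be a real function on $\cX\times\Omega_q$.
Write $R(\mu)$ for its integral. Consider the following continuation with horizon
$t+n$. Observations after time $t$ are constant. At time $t+i$, $0\le i\le n$,
controller $k$ names a class of $\sim^k_i$ in $q$. The plant stores $X_{t-1}$ and
all actions. If the named classes have a common point $\omega'$, the terminal cost
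is $R(X_{t-1},\omega')$. Such a point is unique because $\sim^k_n$ is equality.
Otherwise the terminal cost is a large penalty. There are no other costs.

Starting from $p$, the action of controller $k$ at time $t+i$ is an arbitrary
function of the $\sim^k_i$-class of $\omega\in\Omega_p$. Thus the strategies that
never incur the penalty correspond exactly to the morphisms
$\psi:\omega\mapsto\omega'$, and they cost $R(\psi_*\mu_p)$. Constant maps are
morphisms, and every point of $p$ has positive mass. So for a large enough penalty
no other strategy is optimal, and
\begin{equation}\label{eq:test}
  J_t(p)=\min_{\psi:p\to q}R(\psi_*\mu_p).
\end{equation}

For part~1, equal cores give equal values by Proposition~\ref{prop:value}. If the
cores differ, we may assume that $p\succeq q$ fails. The separating hyperplane
theorem gives an $R$ with $R(\mu_q)<R(\psi_*\mu_p)$ for all morphisms $\psi$.
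Starting from $q$, the controllers can name their true classes. Hence
$J_t(q)\le R(\mu_q)<J_t(p)$.

For part~2, take $p=H_t$ and $q=\core(H_t)$, and identify the normalized
components of $q$ with elements of $\cC$. By Proposition~\ref{prop:core}(1),
$\mu_q$ is not in the convex hull of the measures $\psi_*\mu_p$ for which $\psi$
is not a reduction. Choose $R$ strictly smaller at $\mu_q$ than at each of them.
By~\eqref{eq:test}, under optimal laws $U^k_t$ is the $\sim^k_0$-class of
$\psi(Y_{1:t})$ for a reduction $\psi$. By Proposition~\ref{prop:core}(4), $\psi$
maps the realized component of $H_t$ to the component $C_t$ by a reduction. So
this class is a pair $(C_t,\tilde L^k_t)$ of the stated kind. Given the component
of $H_t$, the state and the image point have law $\mu_{C_t}$, whichever reduction
is used. This proves the equality of laws.

Finally, a sufficient $\Gamma^k$ determines $U^k_t$ for some optimal laws in this
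continuation, which gives the last claim.
\end{proof}

\subsection{Computational aspects}

The compression can be exponential in the delay. Let $K=2$, $n\ge2$ and
$X_t=(X^0_t,X^1_t,X^2_t)$, where the $X^1_t$ and $X^2_t$ are independent fair
bits. Let $X^0_0=0$, $X^0_t=X^0_{t-1}\oplus X^1_{t-1}\oplus X^2_{t-1}$ and
$Y^k_t=X^k_{t-1}$. For $t\ge n$, the data $\Lambda^k_t$ take at least $2^n$
values, and
\[
  X_{t-1}=(d\oplus\pi^1\oplus\pi^2,\,Y^1_t,\,Y^2_t),
\]
where $\Delta_t$ determines $d$ and $\pi^k$ is the parity of $Y^k_{t-n+1:t-1}$.
Map the two windows to the pairs $(d\oplus\pi^1,Y^1_t)$ and $(\pi^2,Y^2_t)$. In
the image, let each controller know its own pair, and learn the two entries of the
other pair at $i=n-1$ and $i=n$. Each choice of the first $n-2$ bits of both
windows gives a morphism back, and the average of the resulting measures is
$\Xi_t$. So $\Xi_t$ is equivalent to one fixed experiment with $16$ points. Thus
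$C_t$ is constant and $L^k_t$ takes at most four values, for every $n\ge2$.

In other models there is nothing to compress. By Proposition~\ref{prop:core}(2), a
reduction preserves the posterior of the state at each point. An experiment whose
points have distinct posteriors is therefore its own core.

The relation $p\succeq q$ is a linear feasibility problem, and $\core(p)$ is
isomorphic to the image of $p$ under the morphism $\sigma_b\phi:p\to p$. A core
can thus be found by a finite search, but we make no claim of efficiency. On line,
the controllers keep $\xi_t$ and their own windows in order to compute their
labels. Theorem~\ref{thm:min} concerns the arguments of the control laws and the
states of the dynamic program, not this auxiliary storage.

\section{Proof of the second structural result}\label{sec:second}

In Section~\ref{sec:leader}, the observations and observation noises of
controller~1 may lie in standard Borel spaces, with all maps Borel. Since $\cX$ is
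finite, we can then take $Q^1_t(\cdot|x)$ to be a density with respect to the sum
over $x$ of the laws of $h^1_t(x,W^1_t)$.

\subsection{Controller 1 as the coordinator}\label{sec:leader}

Whatever controller~1 knows at time $s$, every controller knows at time $s+n$.
More precisely, for $k\ge2$,
\begin{equation}\label{eq:split}
  I^k_{s+n}=(I^1_s,N^k_{s+n}),\qquad
  N^k_{s+n}=(Y^-_{s-n+1:s},\,Y^k_{s+1:s+n}).
\end{equation}
The remainder $N^k_{s+n}$ contains no observation of controller~1. A \emph{plan}
for time $m$ is a tuple $\rho_m=(\rho^2_m,\dots,\rho^K_m)$, where $\rho^k_m$ maps
values of $N^k_m$ to $\cU^k$. There are finitely many plans.

\begin{problem}\label{prob:leader}
A single decision maker selects $\rho_{1:n}$ in advance. At each time $s\ge1$ it
selects $(U^1_s,\rho_{s+n})$ as a function of $I^1_s$. The other actions are
$U^k_m=\rho^k_m(N^k_m)$. Minimize the cost of Problem~\ref{prob:main}.
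\end{problem}

By~\eqref{eq:split}, the relation $\rho^k_m=g^k_m(I^1_{m-n},\cdot)$ converts a
design into a strategy for Problem~\ref{prob:leader}, and conversely, without
changing any trajectory. The two problems are therefore equivalent. Plans for
$m>T$ have no effect, and plans for $m\le0$ return the dummy actions.

\begin{definition}
For $s-n<m<s+n$, let $M_{s,m}$ be the plan $\rho_m$ with all arguments of time
index at most $s-n$ fixed at their realized values. It maps $Y^-_{s-n+1:m}$ to
$U^-_m$. Put
\[
  M_s=(M_{s,m})_{s-n<m<s+n},\qquad \Sigma_s=(\Lambda^1_s,\Theta_s,M_s).
\]
\end{definition}

Under any strategy, $M_s$ is a function of $I^1_s$. It lies in the finite set
\[
  \cM=\prod_{j=1}^{2n-1}\big\{\text{maps }(\cY^-)^j\to\cU^-\big\}.
\]

\begin{proposition}\label{prop:markov}
The following hold with functions that do not depend on the strategy.
\begin{enumerate}
\item $\Sigma_{s+1}$ is a function of $\Sigma_s$, the decision
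$(U^1_s,\rho_{s+n})$, and the new data $(Y^1_{s+1},Y^-_{s-n+1})$.
\item The conditional law of the new data given $I^1_s$ is a function of
$(\Sigma_s,U^1_s)$.
\item $\EE[c_s(X_s,U_s)\mid I^1_s]=\hat c_s(\Sigma_s,U^1_s)$ for some $\hat c_s$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:markov}.
\end{proof}

\begin{theorem}[Second structural result]\label{thm:second}
Let $\hat J_{T+1}=0$ and
\begin{equation}\label{eq:dp2}
  \hat J_s(\varsigma)=\min_{u\in\cU^1,\;\rho}\Big\{\hat c_s(\varsigma,u)+
  \EE\big[\hat J_{s+1}(\Sigma_{s+1})\mid
  \Sigma_s=\varsigma,\,U^1_s=u,\,\rho_{s+n}=\rho\big]\Big\}.
\end{equation}
Let $\psi_s(\varsigma)$ be the first minimizer in a fixed ordering, and let
$\rho_{1:n}$ minimize $\EE\,\hat J_1(\Sigma_1)$. The design given by
$(U^1_s,\rho_{s+n})=\psi_s(\Sigma_s)$ is optimal for Problem~\ref{prob:main} and
has the form~\eqref{eq:second}.
\end{theorem}
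\begin{proof}
By Proposition~\ref{prop:markov}, Problem~\ref{prob:leader} is a Markov decision
problem with state $\Sigma_s$, bounded costs and finitely many decisions. In
particular, $\hat J_s$ and $\psi_s$ are Borel. Every strategy satisfies
\[
  \EE\big[c_s(X_s,U_s)+\hat J_{s+1}(\Sigma_{s+1})\mid I^1_s\big]\ge\hat J_s(\Sigma_s),
\]
with equality under $\psi_s$. Taking expectations and summing over $s$ proves
optimality.

Let $t>n$. The window $Z_{t-n+1:t}$ contains $\Lambda^1_{t-n}$, so the common
arguments in~\eqref{eq:second} determine $\Sigma_{t-n}$, and hence $\rho_t$. For
$k\ge2$, the data $N^k_t$ are contained in $(Z_{t-n+1:t},\Lambda^k_t)$. So
$U^k_t$ has the required form. Controller~1 obtains $\Sigma_t$, and hence $U^1_t$,
from $\Sigma_{t-n}$ by $n$ applications of Proposition~\ref{prop:markov}(1). The
data it needs are $Y^1_{t-n+1:t}$ and $Y^-_{t-2n+1:t-n}$, which are among its
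arguments. Finally, $M_{t-n}$ is a function of $I^1_{t-n}$, hence of $\Delta_t$,
so it is available to every controller.
\end{proof}

\subsection{Comparison to Witsenhausen's assertion}

Theorem~\ref{thm:second} repairs Witsenhausen's assertion by means of an older
belief, a window of shared data, and a memory whose size is bounded in terms of
$n$ and the alphabets of $K-1$ controllers. For $n\ge2$, the alphabets of $K-2$
controllers give no such bound, however long the window is.

\begin{theorem}\label{thm:sharp}
Let $n\ge2$ and $w,\nu\ge1$. There is a finite model, in which controllers
$3,\dots,K$ have one-point alphabets, with the following property. If an optimal
design satisfies
\[
  U^k_T=g^k_T(\Lambda^k_T,\Theta_{T-w},Z_{T-w+1:T},M),\qquad k=1,2,
\]
for some random variable $M$, then $M$ takes at least $\nu$ values.
\end{theorem}
\begin{proof}
Let $T=w+n+1$ and $\cU^1=\cU^2=\{1,\dots,\nu\}$. Let $A_0$ be uniform on this set,
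and let $E_1,E_2,\dots$ be independent fair bits, independent of $A_0$. Put
$k(s)=1$ for odd $s$ and $k(s)=2$ for even $s$. Both controllers observe $A_0$ at
time~1, and controller $k(s)$ observes $E_s$ at time $s$. Nothing else is observed.

Call $U^k_s$ \emph{active} if $k=k(s)$ and $E_s=1$, and \emph{idle} otherwise. Let
$A_s$ be the active action if $E_s=1$, and a blank if $E_s=0$. Let $G_s=1$ if
$A_{s-1}$ and $A_s$ are non-blank and different, and $G_s=0$ otherwise, with
$G_0=0$. The state is $X_s=(A_s,G_s,E_{s+1})$. The cost at time $s$ is $G_s$ plus
the number of idle actions of controllers 1 and 2 that differ from~$1$.

Playing $A_0$ when active and $1$ when idle costs zero. Every design of zero cost
does the same. This is clear for idle actions and for $s=1$. For $s\ge2$, the bit
$E_{s-1}$ is independent of $I^{k(s)}_s$, because $n\ge2$. By induction,
$A_{s-1}=A_0$ with conditional probability $1/2$ given $I^{k(s)}_s$. So an active
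action at time $s$ must equal $A_0$.

Consider the event $E_1=\dots=E_{T-1}=0$, $E_T=1$. On it,
$\Theta_{T-w}=\PP(X_1\mid\Delta_{n+1})$ does not depend on $A_0$. Neither do
$Z_{T-w+1:T}$ and $\Lambda^{k(T)}_T$, which involve only times $s\ge2$. Since
$U^{k(T)}_T=A_0$ there, $M$ must distinguish the $\nu$ values of $A_0$.
\end{proof}

\section{A special case: jointly observed states}\label{sec:special}

Suppose that all alphabets are finite and that $X_{t-1}$ is a function of $Y_t$.
This holds when each controller observes the state of its own subsystem, as
in~\cite{ADM} and~\cite[Section~4]{NMT}. The dynamic program of~\cite{NMT}
minimizes over at least $|\cU^1|^{|\cY^1|^n}$ partial functions at each step. The
exponential dependence on the observation alphabet of controller~1 can be avoided.

\begin{corollary}
Fix $n$, $\cY^-$ and $\cU^-$. Under the above assumption, an optimal design can be
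computed from the kernels and costs in a number of arithmetic operations and
comparisons that is polynomial in $T$, $|\cX|$, $|\cY^1|$ and $|\cU^1|$.
\end{corollary}
\begin{proof}
For $s\le n$, the belief $\Theta_s$ is the law of $X_0$. For $s>n$, it equals
$P_{s-n}(\cdot\,|X_{s-n-1},U_{s-n})$. Hence $\Sigma_s$ has at most
$|\cX|\,|\cY^1|^n\,|\cU^1|^n\,|\cU^-|\,|\cM|$ values for each $s$. The minimum
in~\eqref{eq:dp2} is over $O(|\cU^1|)$ decisions. The costs and transition
probabilities are obtained from~\eqref{eq:posterior} below by sums of polynomially
many terms.
\end{proof}

\section{Kurtaran's separation result}\label{sec:kurtaran}

The statistics of Witsenhausen and Kurtaran, like $\Pi_t$ and $\Xi_t$, are
conditional laws of some of the variables
\[
  X_{t-n},\dots,X_{t-1},\qquad Y^k_{t-n+1},\dots,Y^k_t,\qquad
  U^k_{t-n+1},\dots,U^k_{t-1}\qquad(1\le k\le K).
\]
We determine all selections that work. Let $S_t$ be a subset of these variables,
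specified by offsets from $t$ that are the same for all $t$. Call it \emph{valid}
if every finite instance of Problem~\ref{prob:main} with the given $K$ and $n$ has
an optimal design of the form
\begin{equation}\label{eq:pattern}
  U^k_t=g^k_t\big(\Lambda^k_t,\PP(S_t\mid\Delta_t)\big),
\end{equation}
where the conditional law is computed under that design.

\begin{theorem}\label{thm:pattern}
Let $K\ge2$ and $n\ge1$. Then $S_t$ is valid if and only if, for some $j$ with
$t-n\le j\le t-1$, it contains
\[
  X_j,\qquad Y^{1:K}_{t-n+1:t-1}\qquad\text{and}\qquad U^{1:K}_{j+1:t-1}.
\]
\end{theorem}

\begin{proof}
\emph{Sufficiency.} The actions $U_{1:t-1}$ are functions of $Y_{1:t-1}$. Given
$X_j=x_j$ and $Y_{1:t-1}$, the law of $X_{j+1:t-1}$ is therefore proportional to
\[
  \prod_{m=j+1}^{t-1}Q_m(Y_m|x_{m-1})\,P_m(x_m|x_{m-1},U_m).
\]
This kernel depends only on variables in $S_t$, and $Y_t$ is then drawn from
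$Q_t(\cdot|X_{t-1})$. So $\Xi_t$ is a fixed function of $\PP(S_t\mid\Delta_t)$,
and Theorem~\ref{thm:first} gives~\eqref{eq:pattern}.

\emph{Necessity.} If the condition fails, then after renumbering the controllers
one of the following holds, with $t-n<m<t$:
\begin{enumerate}
\item[(a)] $S_t$ omits $Y^1_m$;
\item[(b)] $S_t$ omits $U^1_m$ and all of $X_{m:t-1}$;
\item[(c)] $S_t$ contains no state variable.
\end{enumerate}
Indeed, if neither (a) nor (c) applies, take for $X_j$ the latest state in $S_t$.

We give a counterexample for each case, with $t=T=n+1$. Thus
$\Delta_T=(Y_1,U_1)$ and $2\le m\le n$. In all three, $X_0=(A,B)$ is a pair of
independent fair bits, $Y^1_1=A$ and $Y^2_1=B$. Observations and actions lie in
$\{0,1,?\}$. Observations not mentioned are~$0$. Actions not mentioned do not
affect the state, and cost one unit unless they are~$0$. Note that controller~1
does not know $B$ at time $m$, while controller~2 knows $A$ at time $T$.

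\emph{Case (a).} Let $G=V_1$ and $E=W^1_m$ be two more independent fair bits. Let
\[
  X_s=(B,AB,G)\quad(1\le s<m),\qquad X_s=(B,AB,G,U^1_m)\quad(s\ge m).
\]
Controller~1 observes $Y^1_m=G$ if $E=1$, and $Y^1_m={?}$ if $E=0$. Controller~2
observes $Y^2_{m+1}=U^1_m$. With $\hat E=\ind\{U^1_T\ne{?}\}$, the terminal cost is
\[
  d(U^1_T,G)+B\,\ind\{U^1_m\ne AB\oplus\hat E\}+(1-B)\,\ind\{U^2_T\ne\hat E\},
\]
where $d(u,G)$ is $0$ if $u=G$, $1$ if $u={?}$, and $3$ otherwise.

Given $E=0$, the data $I^1_T$ are independent of $G$. A guess then costs $3/2$ on
average, while $?$ costs~$1$. Hence $\EE\,d\ge1/2$, with equality only if
$U^1_T=Y^1_m$. The total cost $1/2$ is attained by
\[
  U^1_m=A\oplus E,\qquad U^1_T=Y^1_m,\qquad U^2_T=A\oplus Y^2_{m+1},
\]
with all other actions~$0$.

It follows that every optimal design has $\hat E=E$ and incurs no cost besides
$d$. In particular, $U^1_m=A\oplus E$ when $B=1$, and $U^2_T=E$ when $B=0$. The
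action $U^1_m$ is a function of $(A,Y^1_m)$, which is independent of $B$. So
$U^1_m=A\oplus E$ also when $B=0$.

Now let $B=0$. Every variable in $S_T$ is a function of $(G,A\oplus E)$. Given
$\Delta_T$, this pair is uniform for both values of $A$. Hence
$\PP(S_T\mid\Delta_T)$ does not depend on $A$. Moreover, $\Lambda^2_T$ is a
function of $A\oplus E$. A law of the form~\eqref{eq:pattern} thus gives the same
$U^2_T$ for $(A,E)=(0,0)$ and $(A,E)=(1,1)$. This contradicts $U^2_T=E$.

\emph{Case (b).} Let $X_s=(B,AB)$ for $1\le s<m$, and $X_s=(B,AB,U^1_m)$ for
$s\ge m$. The terminal cost is
\[
  B\,\ind\{U^1_m\ne AB\}+(1-B)\,\ind\{U^2_T\ne U^1_m\}.
\]
The choice $U^1_m=U^2_T=A$ costs zero. As in case~(a), every optimal design has
$U^1_m=A$, and has $U^2_T=A$ when $B=0$. But when $B=0$, all variables in $S_T$
and $\Lambda^2_T$ are constant. So~\eqref{eq:pattern} cannot hold.

\emph{Case (c).} Let $X_s=A$ for $s\ge1$, with terminal cost
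$\ind\{U^2_T\ne A\}$. An optimal design has $U^2_T=A$, whereas $S_T$ and
$\Lambda^2_T$ are constant.
\end{proof}

\begin{corollary}
For all $K\ge2$ and $n\ge2$, there is a finite instance of
Problem~\ref{prob:main} with no optimal design of the form~\eqref{eq:kurtaran}.
This remains so if controller $k$ may use all of $\Lambda^k_t$ and the law
$\PP(X_{t-n:t-1},U_{t-n+1:t-1}\mid\Delta_t)$.
\end{corollary}

Case~(a) shows what Kurtaran's statistic misses. Two partial functions can induce
the same joint law of states and actions, and yet give an action opposite meanings
about what its sender knows. The failure occurs at the terminal time. Thus the
terminal step, which~\cite{NMT} regards as proved in~\cite{K}, also fails for the
statement~\eqref{eq:kurtaran}. Our conclusion concerns this formulation. As noted
in~\cite{NMT}, the original paper indexes time differently.

\section{Conclusion}\label{sec:conclusion}

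For finite models with delayed sharing, the core and its labels play the part of
the belief in centralized control. They are sufficient, they support a dynamic
program, and they are minimal among statistics that serve every continuation.
Separation can be recovered in part. One controller's laws can be removed from the
information state, leaving a memory whose size is independent of that controller's
alphabets. For $n\ge2$, two controllers cannot be exempted in this way. Among
conditional laws of recent variables, a statistic that is sufficient in every
model must cover all unshared past observations, and Kurtaran's does not.

\appendix

\section{Proof of Proposition~\ref{prop:value}}\label{app:value}

\begin{enumerate}
\item Both $\ell_t$ and the measure of $F_t$ are linear in $\mu_p$. On a disjoint
union, prescriptions are chosen independently on the parts, $\ell_t$ is additive,
and $F_t$ produces a disjoint union. The claim follows from~\eqref{eq:J} by
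backward induction.

\item Since $\phi_a$ respects $\sim^k_0$, the composition $\gamma\phi_a$ is a
prescription. Substituting the expression for $\mu_q$ in the definitions of
$\ell_t$ and $F_t$ gives~\eqref{eq:linear}. The second identity shows that
$\phi_a\times\mathrm{id}$ sends points of positive mass to points of positive
mass. For $i<n$ it respects $\sim^k_i$, because $\phi_a$ respects $\sim^k_{i+1}$.

\item We show by backward induction that the hypothesis of part~2 implies
$J_t(q)\ge\sum_aw_aJ_t(p_a)$. Let $\gamma$ be optimal at $q$.
By~\eqref{eq:linear} and the induction hypothesis,
\[
  J_t(q)\ge\sum_aw_a\big\{\ell_t(p_a,\gamma\phi_a)
  +J_{t+1}(F_t(p_a,\gamma\phi_a))\big\}\ge\sum_aw_aJ_t(p_a).
\]
For $t=T$ the terms $J_{t+1}$ are absent. Taking all $p_a=p$ shows that
$p\succeq q$ implies $J_t(q)\ge J_t(p)$. \qed
\end{enumerate}

\section{Proof of Proposition~\ref{prop:core}}\label{app:core}

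We first show that cores are rigid.

\begin{lemma}\label{lem:rigid}
Let $q$ be a core, and let $\mu_q=\sum_aw_a(\alpha_a)_*\mu_q$ be a convex
combination with morphisms $\alpha_a:q\to q$. Then every $\alpha_a$ is an
isomorphism.
\end{lemma}
\begin{proof}
Fix $a$. Let $q'$ have the points $\alpha_a(\Omega_q)$, the measure
$(\alpha_a)_*\mu_q$, and the relations inherited from $q$. Then $q\succeq q'$.
Suppose that $q'\succeq q$ fails. Then there is a linear functional $R$ with
\begin{equation}\label{eq:sep}
  R(\mu_q)<R(\psi_*\mu_{q'})\quad\text{for all morphisms }\psi:q'\to q.
\end{equation}
Let $\beta$ minimize $R(\beta_*\mu_q)$ over morphisms $q\to q$. The minimum $r$ is
at most $R(\mu_q)$, and
\[
  r=\sum_bw_b\,R\big((\beta\alpha_b)_*\mu_q\big).
\]
Each value of $R$ in this sum is at least $r$, so each equals $r$. For $b=a$ this
contradicts~\eqref{eq:sep}, with $\psi$ the restriction of $\beta$ to $q'$.

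Hence $q'\simeq q$. Since $q$ has the fewest points in its class, $\alpha_a$ is a
permutation. Its inverse is one of its powers, and so is a morphism. The vectors
$(\alpha_a)_*\mu_q$ now all have the Euclidean norm of $\mu_q$, and $\mu_q$ is
their convex combination. By strict convexity, they all equal $\mu_q$.
\end{proof}

Since $q\succeq p$, we can fix a convex combination
$\mu_p=\sum_bw_b(\tau_b)_*\mu_q$ with morphisms $\tau_b$.

\begin{enumerate}
\item We have $\mu_q=\sum_{a,b}v_aw_b(\phi_a\tau_b)_*\mu_q$. By
Lemma~\ref{lem:rigid}, each $\phi_a\tau_b$ preserves $\mu_q$. Therefore
$(\phi_a)_*\mu_p=\sum_bw_b(\phi_a\tau_b)_*\mu_q=\mu_q$.

\item By the same argument, each $\phi\tau_b$ is an isomorphism. Take
$\sigma_b=\tau_b(\phi\tau_b)^{-1}$.

\item Two cores of $p$ are cores of each other and have equally many points. A
reduction between them is onto, hence bijective. By part~2 its inverse is a
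morphism.

\item Let $\phi$ and $\sigma_b$ be as in part~2, and let $D'$ be the component
that contains $\phi(D)$. Since $\phi\sigma_b=\mathrm{id}$, only points of $D'$ can
be mapped into $D$ by $\sigma_b$. If one is, all are. Let $\mathcal B$ be the set
of $b$ with $\sigma_b(D')\subseteq D$, and put $\kappa=\sum_{b\in\mathcal B}w_b$.
Then
\[
  \mu_p|_D=\sum_{b\in\mathcal B}w_b(\sigma_b)_*(\mu_q|_{D'}),\qquad
  \phi_*(\mu_p|_D)=\kappa\,\mu_q|_{D'}.
\]
Thus $\kappa>0$. After normalization, $\phi$ carries $\mu_{p_D}$ to
$\mu_{q_{D'}}$, and $p_D\simeq q_{D'}$.

If $q_{D'}$ were not a core, we could replace this component of $q$ by a smaller
equivalent experiment of the same mass. Extending the morphisms by the identity on
the other components shows that the result is equivalent to $q$. This contradicts
the minimality of $q$.

Finally, suppose that $q_{D'}$ and $q_{D''}$ are isomorphic, with $D'\ne D''$.
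Form $q'$ by deleting $D''$ and scaling $D'$ to the combined mass. Folding $D''$
onto $D'$ gives $q\succeq q'$. Conversely, $q'$ has two embeddings in $q$, which
send $D'$ to $D'$ and to $D''$ respectively. Mixing them with weights proportional
to $\mu_q(D')$ and $\mu_q(D'')$ gives $q'\succeq q$. This again contradicts
minimality. \qed
\end{enumerate}

\section{Proof of Proposition~\ref{prop:markov}}\label{app:markov}

Under any strategy, the joint mass function, or density, of $(X_{0:j},Y_{1:j})$ is
\begin{equation}\label{eq:joint}
  \PP(X_0=x_0)\prod_{m=1}^jQ_m(y_m|x_{m-1})\,P_m(x_m|x_{m-1},u_m),
\end{equation}
where $u_m$ is the action that the strategy assigns to $y_{1:m}$. For $s>n$,
taking $j=s-n$ and summing over $x_{0:j-1}$ gives a multiple of $\Theta_s(x_j)$.
Hence, with $i=s-n+1$,
\begin{equation}\label{eq:filter}
  \Theta_{s+1}(x')\propto\sum_x\Theta_s(x)\,Q_i(Y_i|x)\,P_i(x'|x,U_i).
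\end{equation}
By our convention for times before~1, this holds for all $s\ge1$.

For part~1, note that $Y^1_i$ and $U^1_i$ belong to $(\Lambda^1_s,U^1_s)$, that
$Y^-_i$ is part of the new data, and that $U^-_i=M_{s,i}(Y^-_i)$.
So~\eqref{eq:filter} gives $\Theta_{s+1}$. The window $\Lambda^1_{s+1}$ is part of
$(\Lambda^1_s,U^1_s,Y^1_{s+1})$. To obtain $M_{s+1}$ from $M_s$, delete
$M_{s,i}$, append $\rho_{s+n}$, and fix the argument $Y^-_i$.

For parts~2 and~3, the law of $(X_{0:s-1},Y_{1:s})$ is~\eqref{eq:joint} with
$j=s-1$, multiplied by $Q_s(y_s|x_{s-1})$. Fix the value of $I^1_s$. This fixes
$U^1_{1:s}$, $U^-_{1:s-n}$ and $M_s$. For $s-n<m\le s$, the remaining actions are
$u^-_m=M_{s,m}(y^-_{s-n+1:m})$. Summing out the states before time $s-n$ shows
that the conditional law of $(X_{s-n:s-1},Y^-_{s-n+1:s})$ given $I^1_s$ is
proportional to
\begin{equation}\label{eq:posterior}
  \Theta_s(x_{s-n})
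  \prod_{m=s-n+1}^{s}Q_m(Y^1_m,y^-_m\,|\,x_{m-1})
  \prod_{m=s-n+1}^{s-1}P_m\big(x_m\,|\,x_{m-1},U^1_m,M_{s,m}(y^-_{s-n+1:m})\big).
\end{equation}
This is a fixed function of $\Sigma_s$. The normalizing constants
in~\eqref{eq:filter} and~\eqref{eq:posterior} are almost surely positive, and
where they vanish we use any fixed law. Given these variables,
$U^-_s=M_{s,s}(Y^-_{s-n+1:s})$, the state $X_s$ is drawn from
$P_s(\cdot\,|X_{s-1},U^1_s,U^-_s)$, and $Y^1_{s+1}$ is drawn from
$Q^1_{s+1}(\cdot\,|X_s)$. Thus the conditional law of
$(X_s,U_s,Y^1_{s+1},Y^-_{s-n+1})$ given $I^1_s$ is a fixed function of
$(\Sigma_s,U^1_s)$. \qed

\end{document}
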